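\documentclass[10pt,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A short proof of the Equiangular algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper we give a short proof of the main theorem of Sadeghi and Rivaz on the Equiangular algorithm, a result found earlier in an equivalent form by Sj\"odin. For $m\geq 2$ and $\alpha\in(\frac{-1}{m-1},1)$, the algorithm turns $m$ linearly independent vectors of $\mathbb{R}^n$ into unit vectors with the same successive spans and with all mutual inner products equal to $\alpha$. The proof observes that the new vector of each step, suitably scaled, has the same length as the centroid of the previous ones. It uses one scalar identity and the theorem of Pythagoras, needs no lemma, and solves no equation.
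\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

The Gram--Schmidt (GS) algorithm replaces linearly independent vectors $a_1,\ldots,a_m$ by orthonormal ones and preserves each of the subspaces $V_k=\operatorname{span}\langle a_1,\ldots,a_k\rangle$ \cite{Trefethen}. The Equiangular algorithm of Sadeghi and Rivaz \cite{SR1,SR2} does the same with a prescribed angle $\theta$ in place of the right angle, provided that $\cos\theta\in(\frac{-1}{m-1},1)$. Its correctness is the main theorem of \cite{SR1} (Theorem 2.1 there), and our aim is a simpler proof of that theorem.

All vectors below lie in $\mathbb{R}^n$, the norm is Euclidean and $\alpha=\cos\theta$. We call $s_1,\ldots,s_k$ \emph{equiangular with $\alpha$} if they are unit vectors and $s_i^Ts_j=\alpha$ whenever $i\neq j$.

The proof in \cite{SR1} handles the second and third vectors separately. For the general step it uses a dimension count for the vectors making equal angles with $s_1,\ldots,s_k$, a relation among the angles of a trihedron, and an orthogonal basis for the span of the differences $s_i-s_j$. An equivalent recurrence had already been obtained by Sj\"odin \cite{Sjodin} (see also \cite{SjodinNormat}), who gives two arguments. In the proof of his Theorem 2 he introduces $k$ unknown coefficients, shows by elimination that they are equal, and arrives at a quadratic equation for their common value. In his Section 3 he writes the new vector as a combination of the GS vector and $s_1+\cdots+s_k$, and solves two equations for the two coefficients. This second argument is the shortest earlier one known to us. One can also multiply the matrix of GS vectors by the Cholesky factor \cite{Horn} of the desired Gram matrix. That standard device gives existence, but the recurrence still has to be derived.

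Our proof works with the centroid $c$ of $s_1,\ldots,s_k$. A single number then plays three roles: it is the inner product of $c$ with every $s_j$, the squared length of $c$, and the squared length of the scaled new vector. The normalization therefore cancels, and there are no coefficients to find. The ingredients are not new. The equality of the numbers $c^Ts_j$ is used, for the sum instead of the centroid, in both \cite{Sjodin} and \cite{SR1}. Adding a vertex in a direction perpendicular to the previous ones, starting from their centroid, is the classical way to enlarge a regular simplex; see for example \cite[Section 1]{Chetcuti}. What we contribute is the arrangement of the argument. It is much shorter than the proof in \cite{SR1} and avoids the elimination in Sj\"odin's first argument. The gain over his second argument, which is already brief, is modest.

The restriction on $\alpha$ cannot be relaxed. We recall the reason from \cite{Sjodin}, although the main proof does not use it.

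\begin{proposition}
If $s_1,\ldots,s_m$ $(m\geq2)$ are linearly independent and equiangular with $\alpha$, then $\alpha\in(\frac{-1}{m-1},1)$.
\end{proposition}
\begin{proof}
We have $0<\Vert s_1-s_2\Vert^2=2(1-\alpha)$ and $0<\Vert s_1+\cdots+s_m\Vert^2=m(1+(m-1)\alpha)$.
\end{proof}

Section \ref{main} begins with the theorem and its proof. The uniqueness of each step up to a sign, the resulting algorithm and the $SR$ decomposition are given afterwards.

\section{Constructing the equiangular vectors}\label{main}

Theorem 2.1 of \cite{SR1} is the case $m=n$ of the following statement. For $k=1$ the coefficient in \eqref{step} equals $\cot\theta$, so the separate rule for $s_2$ in \cite{SR1} is included.

\begin{theorem}\label{thm}
Let $a_1,\ldots,a_m\in\mathbb{R}^n$ $(m\geq2)$ be linearly independent and let $\alpha\in(\frac{-1}{m-1},1)$. Put $s_1=a_1/\Vert a_1\Vert$. For $k=1,\ldots,m-1$, take a unit vector $q_{k+1}\in\operatorname{span}\langle s_1,\ldots,s_k,a_{k+1}\rangle$ orthogonal to $s_1,\ldots,s_k$, and put $s_{k+1}=v_{k+1}/\Vert v_{k+1}\Vert$, where
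\begin{equation}\label{step}
v_{k+1}=q_{k+1}+\frac{\sqrt{k}\,\alpha}{\sqrt{(1-\alpha)(1+k\alpha)}}\,
\frac{\sum_{i=1}^k s_i}{\Vert\sum_{i=1}^k s_i\Vert}.
\end{equation}
Then every step is well defined, and for each $k\leq m$ the vectors $s_1,\ldots,s_k$ are equiangular with $\alpha$ and form a basis of $V_k$.
\end{theorem}

\begin{proof}
The claim is clear for $k=1$. Assume it for some $k<m$. Then $q_{k+1}$ exists, because $a_{k+1}\notin V_k$. Let $c=(s_1+\cdots+s_k)/k$ and $h=\sqrt{(1-\alpha)(1+k\alpha)/k}$; the range of $\alpha$ makes $h$ positive. For every $j\leq k$,
\begin{equation}\label{key}
c^Ts_j=\frac{1+(k-1)\alpha}{k}=h^2+\alpha^2 .
\end{equation}
Averaging over $j$ shows that this positive number is also $\Vert c\Vert^2$. Now \eqref{step} reads
\[
hv_{k+1}=h\,q_{k+1}+\alpha\,\frac{c}{\Vert c\Vert}.
\]
Since $q_{k+1}\perp V_k$, this vector has length $\sqrt{h^2+\alpha^2}=\Vert c\Vert$, and its inner product with each $s_j$ is $\alpha\Vert c\Vert$. Hence $s_{k+1}^Ts_j=\alpha$. Finally, $s_{k+1}$ lies in $V_{k+1}$ and has a nonzero component along $q_{k+1}$, so it extends $s_1,\ldots,s_k$ to a basis of $V_{k+1}$.
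\end{proof}

Thus the coefficient in \eqref{step} is the ratio of the legs of a right triangle with hypotenuse $\Vert c\Vert$; it is the number called $\cot\varphi$ in \cite{SR1}. Dividing $hv_{k+1}$ by its length gives
\begin{equation}\label{normal}
s_{k+1}=y+\frac{h}{\Vert c\Vert}\,q_{k+1},\qquad y=\frac{\alpha\,c}{\Vert c\Vert^2}\in V_k,
\end{equation}
which is Sj\"odin's form of the recurrence \cite[formula (10)]{Sjodin}. The next corollary shows that no other construction is possible.

\begin{corollary}\label{unique}
In the setting of Theorem \ref{thm}, for each $k<m$ there are exactly two unit vectors $x\in V_{k+1}$ with $x^Ts_j=\alpha$ for all $j\leq k$. They are given by \eqref{step} with the two choices $\pm q_{k+1}$.
\end{corollary}
\begin{proof}
For such an $x$ we have $x-s_{k+1}\perp V_k$, so $x$ and $s_{k+1}$ have the same component in $V_k$. Both are unit vectors, so their components along $q_{k+1}$ agree up to sign. Both signs occur by Theorem \ref{thm}, and they give different vectors because $h>0$.
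\end{proof}

Since the subspaces $V_k$ are preserved, $q_{k+1}$ is, up to sign, the $(k+1)$th GS vector of $a_1,\ldots,a_m$. The proof in \cite{SR1} also computes it from $s_1,\ldots,s_k$ and $a_{k+1}$, through an auxiliary orthogonal basis. That basis can be dispensed with by using the dual basis of $s_1,\ldots,s_k$, which for $k=n$ appears in \cite{SR1,SR2} as the rows of the inverse of an equiangular matrix.

\begin{proposition}\label{resid}
In the setting of Theorem \ref{thm}, let $k<m$ and let $y$ be as in \eqref{normal}. Then one may take $q_{k+1}=u/\Vert u\Vert$, where
\begin{equation}\label{u}
u=a_{k+1}-\frac{1}{1-\alpha}\sum_{j=1}^k\big((s_j-y)^Ta_{k+1}\big)\,s_j .
\end{equation}
\end{proposition}
\begin{proof}
For $i\leq k$ we have $y^Ts_i=\alpha$, so $(s_j-y)^Ts_i$ equals $1-\alpha$ for $i=j$ and $0$ otherwise. It follows that the vectors $s_j-y$ $(j\leq k)$ form a basis of $V_k$ and that $u$ is orthogonal to each of them. Also $u\in V_{k+1}$, and $u\neq0$ because $a_{k+1}\notin V_k$.
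\end{proof}

Formulas \eqref{normal} and \eqref{u}, with $h/\Vert c\Vert=\sqrt{1-\Vert y\Vert^2}$, give Algorithm \ref{algo}.

\begin{algorithm}[ht]
\caption{Input: linearly independent $a_1,\ldots,a_m$ $(m\geq2)$ and $\alpha\in(\frac{-1}{m-1},1)$. Output: $s_1,\ldots,s_m$ as in Theorem \ref{thm}.}
\label{algo}
\begin{algorithmic}[1]
\STATE $s_1=a_1/\Vert a_1\Vert$;\quad $c=s_1$;
\FOR{$k=1:m-1$}
\STATE $y=\alpha c/\Vert c\Vert^2$;
\STATE $u=a_{k+1}-(1-\alpha)^{-1}\sum_{j=1}^k\big((s_j-y)^Ta_{k+1}\big)s_j$;
\STATE $s_{k+1}=y+\sqrt{1-\Vert y\Vert^2}\;u/\Vert u\Vert$;
\STATE $c=(kc+s_{k+1})/(k+1)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The orthogonal case.} When $\alpha=0$ we have $y=0$ in every step, and Algorithm \ref{algo} is the classical GS algorithm.

\begin{example}
Let $a_1,a_2,a_3$ be the standard basis of $\mathbb{R}^3$ and $\alpha=-1/3$. Then $s_1=[1,0,0]^T$ and $s_2=\frac13[-1,2\sqrt2,0]^T$. Their centroid is $c=\frac13[1,\sqrt2,0]^T$, and $\Vert c\Vert^2=\frac13=\frac29+\frac19=h^2+\alpha^2$. So $y=-c$ and $s_3=\frac13[-1,-\sqrt2,\sqrt6]^T$. \hfill$\lozenge$
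\end{example}

The $SR$ decomposition of \cite{SR1} follows at once.

\begin{corollary}
Let $A\in\mathbb{R}^{n\times m}$ have rank $m\geq2$ and let $\alpha\in(\frac{-1}{m-1},1)$. Then $A=SR$, where the columns of $S\in\mathbb{R}^{n\times m}$ are equiangular with $\alpha$ and $R\in\mathbb{R}^{m\times m}$ is upper triangular.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm} to the columns of $A$. Each $a_k$ is a combination of $s_1,\ldots,s_k$, and its coefficients, followed by zeros, form the $k$th column of $R$.
\end{proof}

\section{Conclusion}

For $m\geq2$ linearly independent vectors and every $\alpha\in(\frac{-1}{m-1},1)$, the correctness of the Equiangular algorithm follows from the identity \eqref{key} for the centroid and the theorem of Pythagoras. The same argument covers the first step and acute, right and obtuse angles.

\begin{thebibliography}{9}
\bibitem{Chetcuti} E. Chetcuti and J. Muscat, {\em Equilateral weights on the unit ball of $\mathbb{R}^n$}, arXiv:1411.1889, 2014.
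\bibitem{Horn} R. A. Horn and C. R. Johnson, {\em Matrix Analysis}, Cambridge University Press, Cambridge, 1985.
\bibitem{SR1} D. Sadeghi and A. Rivaz, {\em An introduction to the Equiangular algorithm}, arXiv:1412.7552, 2014. Another version is titled {\em An algorithm for constructing Equiangular vectors}.
\bibitem{SR2} D. Sadeghi and A. Rivaz, {\em Some results about the Equiangular Algorithm}, arXiv:1612.09471.
\bibitem{SjodinNormat} T. Sj\"odin, {\em Gram--Schmidt's algoritm f\"or en allm\"an vinkel}, Normat {\bf 57}:4, 173--179, 2009.
\bibitem{Sjodin} T. Sj\"odin, {\em A note on Gram--Schmidt's algorithm for a general angle}, arXiv:1103.1310, 2011.
\bibitem{Trefethen} L. N. Trefethen and D. Bau III, {\em Numerical Linear Algebra}, SIAM, Philadelphia, PA, 1997.
\end{thebibliography}
\end{document}
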